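# Weighted sum sandwich algorithms in parallel: polynomially many iterations with almost no extra LPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sandwich algorithm based on weighted sum scalarization (WSS) solves a multi-objective linear program (MOLP) through single-objective LPs. Koenen, Balvert and Fleuren showed that it terminates after $O(m^{\lfloor p/2\rfloor})$ LPs, for $m$ nondominated extreme points and a fixed number $p$ of objectives. The best known count is $m+f$, where $f$ is the number of facets of the upper image. Both results concern LPs that are solved one after another. We show that almost all of this sequential dependence can be removed. Consider a feasible MOLP whose objectives are bounded from below and whose nondominated extreme points are rational, with a known bound $L$ on their bit length. For every $p\ge2$ and $\delta\in(0,1]$, our randomized algorithm solves it exactly with at most $(1+\delta)(m+f)$ WSS LPs. These are solved in an expected $O(\delta^{-3}p^5L^2\log(m+f))$ parallel iterations. For constant $\delta$ this is polynomial in the input size, even when $m$ is exponential. With so few LPs, $\Omega(L/\log L)$ iterations can be necessary. The bounds count LPs and iterations, not the work of selecting weights.

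**Keywords:** multi-objective linear programming, sandwich algorithm, weighted sum scalarization, parallel algorithm

## 1 Introduction

An MOLP with $p\ge 2$ objectives has the form

$$\min\ Cx\quad\text{s.t. } x\in\mathcal X,$$

where $\mathcal X$ is a polyhedron and $C$ has $p$ rows. Its criterion space is $\mathcal Y=C\mathcal X$. We assume that $\mathcal X$ is nonempty and that every objective is bounded from below. The nondominated set $\mathcal Y_N$ is then the union of the bounded faces of the upper image $\mathcal P=\mathcal Y+\mathbb R^p_+$. Solving the MOLP means finding the $m$ vertices and $f$ facets of $\mathcal P$.

A WSS sandwich algorithm learns $\mathcal P$ by minimizing weighted sums $w^\top y$ over $\mathcal Y$. The optimal points span an inner approximation, and the optimal values give an outer approximation. Solanki et al. [2] take the weights from the facets of the inner approximation, and Rennen et al. [3] add dummy points to keep these weights nonnegative.

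Koenen et al. [1] instead modify the dominated part of the criterion space. They prove that all of $\mathcal Y_N$ is found after finitely many expansions of the inner approximation [1, Theorem 4.1]. For fixed $p$ they bound the number of LPs by $O(m^{\lfloor p/2\rfloor})$ [1, Section 4.4.3].

A sharper count is known when every LP returns a vertex of $\mathcal P$. For two objectives it goes back to Aneja and Nair [4]. Bökler and Mutzel [5] give an output-sensitive analysis for fixed $p$, and Csirmaz [6, Theorem 7] proves the bound $m+f$ for all $p$. Nemesch et al. [7] obtain the corresponding bound for linear-parametric problems. In these methods each weight depends on the preceding answers. The number of successive LPs is therefore at least $m$, which can be exponential in the input size already for $p=2$ [8].

Several subproblems per iteration are allowed by Löhne et al. [9] and Alshahrani [10], and Piercy and Steuer [11] distribute parts of the criterion cone over processors. For $p=2$ parallelization is easy: different facets do not compete for the same new point, and an area argument as in Daskalakis et al. [12] bounds the recursion depth. For $p\ge3$ many facets can return the same point. In higher dimensions an intermediate hull can also have far more facets than the final one [13]. We know of no earlier method for $p\geq3$ that stays close to $m+f$ LPs with polynomially many iterations.

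This work provides such a method for rational MOLPs with a known bound $L$ on the bit length of the vertices. It is randomized, but its output is always exact and its bound on the number of LPs holds in every run (Theorem 4.1). Table 1 gives the comparison. As a second contribution, we show that a nearly linear dependence of the number of iterations on $L$ cannot be avoided (Proposition 5.1).

**Table 1:** Upper bounds for solving an MOLP exactly.

| | WSS LPs | Iterations |
|---|---|---|
| Koenen et al. [1], fixed $p$ | $O(m^{\lfloor p/2\rfloor})$ | one per LP |
| Csirmaz [6], any $p$ | $m+f$ | one per LP |
| Theorem 4.1, any $p$, known $L$ | $(1+\delta)(m+f)$ | $O(\delta^{-3}p^5L^2\log(m+f))$ expected |

The proof uses three classical tools: center-of-gravity cuts [14, 15], the procedure that moves a feasible point to a vertex by successive line searches (see [16]), and Radzik's analysis of the discrete Newton method [17]. The new ingredient is a way to run many such searches together, while solving hardly any of the LPs that would merely confirm their intermediate steps.

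## 2 Notation

Let $W=\{w\ge0\mid \sum_i w_i=1\}$ and let $\mathbf 1$ be the all-ones vector. For $w\in W$, the *WSS LP* returns $\beta(w)=\min_{y\in\mathcal Y}w^\top y$ and the lexicographically smallest minimizer $y(w)$, which is a vertex of $\mathcal P$. This is our only access to the instance. An *iteration* solves a list of WSS LPs whose weights are all chosen before any of their answers is seen.

We are given an integer $U$ such that every vertex of $\mathcal P$ equals $z/d$ for integers $z_1,\dots,z_p,d$ with $|z_i|\le U$ and $1\le d\le U$. Put

$$L=\lceil\log_2(pU)\rceil,\qquad V=2(pU)^{p+2},\qquad \lambda=\log_2V.$$

Then $V\ge8p^2$, $\lambda\ge5$ and $\lambda=O(pL)$. For rational data, Cramer's rule provides a $U$ for which $L$ is polynomial in the input size [16]. Unless $p$ is said to be fixed, the constants in $O(\cdot)$ are absolute.

Let $S$ be the set of points returned so far. The inner approximation is $\mathrm{IPS}=\operatorname{conv}S+\mathbb R^p_+$.

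An *inequality* is a pair $c=(w,b)$ with $w\in W$, standing for $w^\top y\ge b$. We regard it as a point of $\mathbb R^p$ with coordinates $(b,w_1,\dots,w_{p-1})$. Its violation at $y$ is

$$\psi(c,y)=b-w^\top y .$$

We call $c$ *valid* if $b\le\beta(w)$ and *invalid* otherwise. The inequalities that are consistent with $S$ form the polyhedron

$$Q(S)=\{(w,b)\mid w\in W,\ b\le w^\top y\text{ for all }y\in S\}.$$

It shrinks as $S$ grows and always contains every valid inequality. Its vertices are exactly the facet inequalities of the IPS [18], and we identify a facet with its inequality.

## 3 WSS sandwich algorithm

Section 3.1 recalls the sequential method, and Section 3.2 explains what changes when several weights are used at once.

### 3.1 General steps

A facet $(w,b)$ of the IPS is *closed* if $w$ has been used as a weight, and *open* otherwise. A closed facet has $b=\beta(w)$. It is therefore a facet of $\mathcal P$ and of every later IPS. The outer approximation OPS is the intersection of the halfspaces of the closed facets. If no facet is open, then $\mathrm{IPS}=\mathcal P=\mathrm{OPS}$.

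We measure progress by

$$K=|S|+\text{number of closed facets}.$$

This number never decreases and is at most $m+f$. Solving the WSS LP for the normal of an open facet increases $K$: an invalid facet yields a new vertex, and a valid facet becomes closed. Repeating this step gives the sequential bound $m+f$.

Conversely, the two approximations can only coincide after every vertex has been returned and every facet normal has been used. So on every instance a sandwich algorithm needs at least $\max\{m,f\}$ LPs.

### 3.2 Decisions when several weights are used at once

An LP can fail to increase $K$ for two reasons. It may duplicate the result of another LP in the same iteration. Or its weight may not be a facet normal, in which case it may only confirm a known point. Cutting-plane methods converge quickly, but they use many weights of this second kind.

We use both failures as information. Many searches are maintained, and only a random sample of their LPs is solved. Frequent duplicates indicate that many unsampled searches have received their answers as well. Frequent confirmations indicate that many searches have completed their current step, although we do not know which ones. We therefore advance all searches at regular intervals. A search that was advanced too early may have to return, but one that was advanced correctly never does.

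## 4 Methodology

Section 4.1 introduces test points, and Section 4.2 attaches a search to each of them. Section 4.3 states the algorithm, and Section 4.4 proves its properties.

### 4.1 Test points

Let $A$ be the set of integer pairs $(z,d)\in\mathbb Z^p\times\mathbb Z$ with $|z_i|\le V$ and $1\le d\le V$. We treat each pair as a *test point* $a=z/d$. Note that $\log|A|=O(p^2L)$. A test point is *undecided* if it lies in $\mathrm{OPS}\setminus\mathrm{IPS}$, and *decided* otherwise. A decided point stays decided.

**Lemma 4.1.**

1. *Let $c$ be a facet of the IPS or of $\mathcal P$, let $z\in\mathbb Z^p$ and let $d\ge1$ be an integer. Then $\psi(c,z/d)$ is zero or has absolute value at least $1/(d(pU)^p)$.*
2. *If some facet is open, then some test point is undecided. Moreover, $m+f\le|A|$.*

*Proof.* Represent a vertex $z/d$ by $(z,d)$ and a unit direction $e^i$ by $(e^i,0)$. Each facet contains $p$ linearly independent generators of these forms, at least one of which is a vertex. Their cofactors give an integer inequality $\tilde w^\top y\ge\tilde b$ for the facet. By Hadamard's inequality, $\sum_i\tilde w_i\le p\cdot p^{p/2}U^p\le(pU)^p$. Dividing by this sum proves part 1.

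Let $G$ be a facet of $\mathcal P$, and let $(z,d)$ be the sum of $p$ independent generators of $G$. Its entries are at most $pU$ in absolute value, and $z/d$ lies on $G$ and on no other facet. Put $N=(pU)^{p+1}$. By part 1, every other facet has slack at least $1/N$ at $z/d$. Hence

$$a_G=\frac{Nz-d\mathbf 1}{Nd}$$

is a test point that violates $G$ and no other facet of $\mathcal P$. The vertices of $\mathcal P$ are test points too, so $m+f\le|A|$.

If $\mathrm{IPS}\ne\mathcal P$, a missing vertex is undecided. If $\mathrm{IPS}=\mathcal P$ and $G$ is open, then $a_G$ is undecided. ∎

### 4.2 Selecting the next weight

An undecided point $a$ proposes an inequality from the convex set

$$T(a)=\{c\in Q(S)\mid\psi(c,a)>0\}.$$

Every $(w,b)\in T(a)$ has $|b|\le V$. Call $c\in T(a)$ *central* if its coordinates are multiples of $V^{-5}$ and every closed halfspace containing $c$ contains at least one sixth of the volume of $T(a)$.

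**Lemma 4.2.** *If $a$ is undecided, then $V^{-4p}\le\operatorname{vol}T(a)\le2V$, and $T(a)$ contains a central inequality.*

*Proof.* The upper bound follows from $|b|\le V$ and $w\in W$.

By Lemma 4.1, the point $a$ violates some facet $(w,b)$ of the IPS by at least $\gamma=V^{-2}$. Let $\tau=\gamma/(16V)$, and consider the cube with half-side $\tau/p^2$ and center

$$\big((1-\tau)w+(\tau/p)\mathbf 1,\ b-\gamma/2\big).$$

All its weights lie in $W$. Let $\|y\|_\infty\le V$. Replacing $w$ by the weight of the center changes $\psi(\cdot,y)$ by at most $2\tau V=\gamma/8$. Moving from the center within the cube changes it by at most $(1+2(p-1)V)\tau/p^2\le\gamma/8$. So every inequality in the cube is satisfied by $S$ and violated by $a$. The cube thus lies in $T(a)$, and its side is $1/(8p^2V^3)\ge V^{-4}$.

Let $g$ be the centroid of $T(a)$ and let $\theta=1/(2p)$. Since $\theta V^{-4}\ge V^{-5}$, the cube contains a point $o$ such that all coordinates of $c=(1-\theta)g+\theta o$ are multiples of $V^{-5}$. This $c$ is the centroid of $(1-\theta)T(a)+\theta o$, a subset of $T(a)$ with at least half its volume. Grünbaum's theorem [15] states that a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. As $1/(2e)>1/6$, the inequality $c$ is central. ∎

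The *state* of an undecided point $a$ consists of a base inequality and a stack of half-lines $r^1,\dots,r^h$ in the space of inequalities, with $0\le h\le p$. Initially $h=0$ and the base is central. We maintain two invariants for each $r^j$:

- The function $\psi(\cdot,a)$ is positive on $r^j$.
- The line through $r^j$ is defined by $p-1$ independent equations. Of these, $j-1$ are constraints of $Q(S)$ set to equality. The other $p-j$ fix the last $p-j$ coordinates at multiples of $V^{-5}$.

By the first invariant, $r^j\cap Q(S)$ lies in $T(a)$, so it is empty or a closed segment, possibly a single point.

The *proposal* $c(a)$ is the base if $h=0$. Otherwise it is the point of $r^h\cap Q(S)$ farthest from the origin of $r^h$. In both cases $c(a)$ is the unique solution of a *defining system* of $p$ equations. For $h=0$ this system fixes all coordinates. For $h\ge1$ it consists of the equations of $r^h$ and one constraint of $Q(S)$ that is tight at $c(a)$ and violated beyond it on $r^h$.

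States change through two operations, in which all choices are made by fixed rules.

- **Update**, after $S$ has grown. Remove half-lines from the top of the stack until the top one meets $Q(S)$ or the stack is empty. If the stack is empty and the base is not in $Q(S)$, replace the base by a central inequality of the current $T(a)$.
- **Advance**, if $h<p$. Delete the equation that fixes coordinate $h+1$ from the defining system of $c(a)$. This leaves a line through $c(a)$. Push a half-line of it with origin $c(a)$ along which $\psi(\cdot,a)$ does not decrease.

Both operations preserve the invariants and leave a well-defined proposal in $T(a)$.

**Lemma 4.3.** *Let $a$ be undecided, with an updated state and proposal $c(a)=(w,b)$.*

1. *The coordinates of $c(a)$ have a common denominator of at most $V^7$. If $c(a)$ is invalid, then $y(w)\notin S$ and $\psi(c(a),y(w))\ge V^{-8}$.*
2. *If $h=p$, then $c(a)$ is an open facet of the IPS.*

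*Proof.* A tight constraint for a point $z/d\in S$ reads $db-\sum_{i<p}(z_i-z_p)w_i=z_p$. So the defining system has integer coefficients of absolute value at most $2U$, and its right-hand sides are multiples of $V^{-5}$. Its determinant is at most $(2pU)^p\le V^2$ in absolute value, which gives the denominator.

If $c(a)$ is invalid, then $\psi(c(a),y(w))$ is positive and has denominator at most $V^7U\le V^8$. Since $c(a)\in Q(S)$, we also get $y(w)\notin S$.

If $h=p$, the defining system consists of $p$ independent constraints of $Q(S)$. Thus $c(a)$ is a vertex of $Q(S)$ and a facet of the IPS. It is violated by $a\in\mathrm{OPS}$, so it is open. ∎

We can now define the *outcome* of an undecided point $a$ with proposal $(w,b)$.

- If the proposal is invalid, the outcome is the vertex $y(w)$.
- If it is valid and $h=p$, the outcome is the facet $(w,b)$.
- If it is valid and $h<p$, there is no outcome, and $a$ is called *idle*.

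Solving the WSS LP for $w$ reveals which case applies. It adds a vertex outcome to $S$, and it closes a facet outcome.

### 4.3 Parallel sandwich algorithm

Given $\delta\in(0,1]$, put $\eta=\delta/3$, $E=30p\lambda$ and $B=\lceil32E/\eta\rceil$. A *pass* consists of three steps.

1. **Sequential steps.** Perform $\lceil1/\eta\rceil$ iterations, each solving the WSS LP of one open facet. If no facet is open before or after any of them, stop and return the IPS. Otherwise, update the states of all undecided points.
2. **Sampling.** Freeze the set of undecided points and their proposals. Let $n$ count the draws in this step, starting at $0$. In each iteration, draw $\max\{1,\lfloor\eta n\rfloor\}$ frozen points independently and uniformly, and solve the WSS LPs of their proposals. A draw is *redundant* if it is idle or has the same outcome as an earlier draw of this step, where draws within an iteration are also ordered. End the step after the first iteration at whose end more than $\eta n$ of all $n$ draws are redundant.
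3. **Update** the IPS, the OPS and the states of all points that are still undecided.

**Algorithm 1.** Solve the WSS LP for $e^1$ and initialize the states. Then repeat the following *phase* until the algorithm stops: perform $B$ passes, and then advance every undecided point with $h<p$.

The set $A$ need not be stored. The state of a drawn point can be rebuilt by replaying the earlier updates and advances. The undecided pairs $(z,d)$ are the integer points of one polytope in $\mathbb R^{p+1}$ that lie outside a second, smaller polytope. For fixed $p$ they can be counted in polynomial time [19], and hence sampled by bisection. Hulls and centroids also take polynomial time in fixed dimension. So for fixed $p$, the work of selecting weights is polynomial in $m$, $L$ and the number of iterations.

No lexicographic solver is needed either. All weights have denominators of at most $V^7$. With $\epsilon=V^{-10}$, the point $y(w)$ is therefore the unique optimal point for the single weight vector $w+(\epsilon,\epsilon^2,\dots,\epsilon^p)$.

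### 4.4 Properties of the parallel sandwich algorithm

We first bound the cost of a pass, then show that passes make progress, and finally combine the two.

#### 4.4.1 A pass wastes few LPs

**Lemma 4.4.** *A pass that increases $K$ by $k$ solves at most $(1+\delta)k$ WSS LPs. It has $O(\delta^{-1}\log(m+f))$ iterations.*

*Proof.* Every LP in step 1 increases $K$, which settles the case in which the algorithm stops there.

Otherwise, let $F$ be the number of nonredundant draws. By Lemma 4.3 their outcomes are distinct new vertices and newly closed facets, so $k\ge F+\lceil1/\eta\rceil$. Let $n'$ be the number of draws before the last iteration of step 2. At most $\eta n'$ of these were redundant, so $F\ge(1-\eta)n'\ge 2n'/3$. The total number of redundant draws is at most

$$\eta n'+\max\{1,\eta n'\}\le 3\eta F+1\le\delta\big(F+\lceil1/\eta\rceil\big).$$

This proves the first claim.

For the second, note that $n'\le 3F/2\le2(m+f)$. After $\lceil1/\eta\rceil$ sampling iterations, each further iteration multiplies $n$ by at least $1+\eta/2$. ∎

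#### 4.4.2 A pass also helps points that are not drawn

A frozen point is *served* in a pass if it has an outcome and some draw of that pass has the same outcome. The point itself need not be drawn. A pass is *successful* if more than a fraction $\eta/2$ of the frozen points are idle or served.

**Lemma 4.5.** *Conditional on everything before step 2, a pass is successful with probability at least $1/2$.*

*Proof.* Extend the draws to an infinite independent sequence. Let $\pi_i$ be the fraction of frozen points that are idle or share their outcome with one of the first $i-1$ draws. This is the conditional probability that draw $i$ is redundant. We can therefore generate the sequence together with independent uniform variables $u_i\in(0,1)$ such that draw $i$ is redundant exactly when $u_i\le\pi_i$.

Let $\xi_i$ be the indicator of $u_i\le\eta/2$. Suppose that the pass ends after $n$ draws and is not successful. Then $\pi_i\le\eta/2$ for all $i\le n$, so every redundant draw has $\xi_i=1$. The stopping rule gives $\xi_1+\dots+\xi_n>\eta n$.

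The $\xi_i$ are independent and identically distributed, so their averages form a nonnegative backward martingale. Doob's maximal inequality yields

$$\Pr\Big(\sup_n\frac{\xi_1+\dots+\xi_n}{n}>\eta\Big)\le\frac{\mathbb E\,\xi_1}{\eta}=\frac12 .\qquad∎$$

**Lemma 4.6.** *A test point is served in at most $E$ passes of a phase.*

*Proof.* A point that is served with a facet outcome becomes decided, so this happens at most once. It remains to count vertex outcomes.

*Empty stack.* If the point is served with $h=0$, its base leaves $Q(S)$. Hence each base accounts for at most one service. Whenever a base $c$ is replaced, some $y\in S$ has $\psi(c,y)>0$. The halfspace $\{c'\mid\psi(c',y)\ge\psi(c,y)\}$ contains $c$ and misses the new $T(a)$. Since $c$ was central when chosen, the volume of $T(a)$ is now at most $5/6$ of what it was then. By Lemma 4.2 the number of bases is at most

$$1+\frac{\log_2(2V^{4p+1})}{\log_2(6/5)}\le 5+4\lambda+16p\lambda\le19p\lambda .$$

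*A fixed half-line.* Here we follow Radzik's argument [17]. Suppose that the point is served with invalid proposals $c_1,\dots,c_k$ on the same half-line, in this order, with $k\ge3$. Let $y^1,\dots,y^k$ be the outcomes. Each service removes the far end of the segment in $Q(S)$. We can thus parametrize the half-line as $c(t)$, with origin $c(0)$, so that $c_i=c(t_i)$ and $1=t_1>\dots>t_k\ge0$.

Let $\ell_i(t)=\psi(c(t),y^i)$, let $\sigma_i$ be its slope and let $\varphi_i=\ell_i(t_i)$. Both $c(0)$ and $c(1)$ have been proposals, so $|\ell_i|\le2V$ on $[0,1]$. Together with Lemma 4.3 this gives

$$V^{-8}\le\varphi_i\le2V,\qquad\sigma_i\le4V.$$

For $i<k$, the point $y^i$ belongs to $S$ when $c_{i+1}$ is proposed, so $\ell_i(t_{i+1})\le0$. Hence $\sigma_i(t_i-t_{i+1})\ge\varphi_i$, and in particular $\sigma_i\ge\varphi_i>0$. As $y^i$ maximizes $\psi(c_i,\cdot)$ over $\mathcal P$, we obtain for $i\le k-2$ that

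$$\varphi_i\ge\ell_{i+1}(t_i)=\varphi_{i+1}+\sigma_{i+1}(t_i-t_{i+1})\ge\varphi_{i+1}+\sigma_{i+1}\frac{\varphi_i}{\sigma_i}.$$

So $\varphi_{i+1}/\varphi_i+\sigma_{i+1}/\sigma_i\le1$, which implies $\varphi_{i+1}\sigma_{i+1}\le\varphi_i\sigma_i/4$. For $i<k$ these products lie between $V^{-16}$ and $8V^2$. Therefore $4^{k-2}\le8V^{18}$, and $k\le10\lambda$.

During the passes of a phase no half-line is added, so at most $p$ half-lines occur. The total number of services is at most $1+19p\lambda+10p\lambda\le E$. ∎

**Lemma 4.7.** *An idle point stays idle until it is advanced or decided. A point is idle just before an advance in at most $p$ phases.*

*Proof.* A valid proposal stays in $Q(S)$. If it is the base, it is not replaced. If it is the far end of $r^h\cap Q(S)$, it remains so, because this segment only shrinks. This proves the first claim.

Suppose that a point is advanced while idle with stack height $h$. The new half-line $r^{h+1}$ has a valid origin, so it always meets $Q(S)$ and is never removed. Half-lines are removed only from the top, so the height is at least $h+1$ from then on. The heights at successive idle advances are therefore strictly increasing, and they lie in $\{0,\dots,p-1\}$. ∎

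#### 4.4.3 All Pareto points are found in polynomially many iterations

**Theorem 4.1.** *Consider a feasible MOLP with $p\ge2$ objectives, each bounded from below, and a given bound $U$ as in Section 2. Let $\delta\in(0,1]$.*

1. *In every run, Algorithm 1 stops with $\mathrm{IPS}=\mathcal P=\mathrm{OPS}$ after at most $(1+\delta)(m+f)$ WSS LPs.*
2. *Its expected number of iterations is*
$$O\big(\delta^{-3}p^5L^2\log(m+f)\big),$$
*which is $O(\delta^{-3}p^7L^3)$.*

*Proof.* Every completed pass increases $K\le m+f$, so the algorithm stops. It does so only when no facet is open. The initial LP increases $K$, and summing Lemma 4.4 over the passes proves part 1.

Consider a phase that starts with an open facet and $\nu$ undecided points. By Lemma 4.1, $\nu\ge1$. Call the phase *good* if at least $\eta\nu/8$ of these points are decided or idle after its last pass. A phase in which the algorithm stops is good, since all points are then decided.

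Suppose that the phase is not good. By Lemma 4.7, each of its passes freezes more than $\nu/2$ points, of which fewer than $\eta\nu/8$ are idle. A successful pass thus serves more than

$$\frac\eta2\cdot\frac\nu2-\frac{\eta\nu}{8}=\frac{\eta\nu}8$$

points. Lemma 4.6 allows at most $\nu E$ services in the phase. Hence fewer than $8E/\eta\le B/4$ of its $B$ passes are successful.

By Lemma 4.5, the expected number of unsuccessful completed passes in a phase is at most $B/2$. By Markov's inequality, this number exceeds $3B/4$ with probability at most $2/3$. So, conditional on the past, each phase is good with probability at least $1/3$.

Next we count good phases. Fix an integer $j\ge0$ and consider the phases with $2^{j-1}<\nu\le2^j$. Together they involve at most $2^j$ points. Each point becomes decided once and, by Lemma 4.7, is idle at the end of the passes of at most $p$ phases. A good phase accounts for more than $\eta2^j/16$ of these events. There are thus at most $16(p+1)/\eta$ good phases for each $j$.

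Only $O(\log|A|)=O(p^2L)$ values of $j$ occur. So there are $O(p^3L/\delta)$ good phases in every run, and the expected number of phases is of the same order. Each phase has at most $B=O(p^2L/\delta)$ passes, and each pass has $O(\delta^{-1}\log(m+f))$ iterations. Multiplying gives the first bound of part 2. The second follows from $m+f\le|A|$. ∎

The homogenization of $\mathcal P$ is a cone over a $p$-polytope with $m+p$ vertices. For fixed $p$, the upper bound theorem [20] therefore gives $f=O(m^{\lfloor p/2\rfloor})$, so part 1 implies the LP bound of [1]. By Section 3.1, the count is also within a factor $2+2\delta$ of that of any sandwich algorithm, on every instance and for every $p$.

## 5 Instances that require many iterations

We show that the number of iterations must depend on $L$. The construction uses nested scales, in the spirit of the lower bounds in [12].

**Proposition 5.1.** *For every integer $R\ge2$ there is a family of bi-objective LPs with a common bound $U$ and $L=O(R\log R)$ that has the following property. Suppose that a possibly randomized algorithm accesses the instance only through WSS LPs, uses every facet normal of $\mathcal P$, and always solves at most $2(m+f)$ LPs. Then on some member of the family it needs at least $R/2=\Omega(L/\log L)$ iterations in expectation.*

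*Proof.* Put $N=4R+10$ and $H=2NR$. Choose $i_1,\dots,i_R$ independently and uniformly from $\{1,\dots,H\}$. Define

$$\rho_j=\tfrac12(2H+1)^{-j},\qquad t_0=\tfrac12,\qquad t_j=t_{j-1}+2i_j\rho_j,\qquad J_j=(t_j-\rho_j,\,t_j+\rho_j).$$

Given $t_{j-1}$, the $H$ possible intervals $J_j$ are disjoint subsets of $J_{j-1}$. Let

$$\mathcal Y=\operatorname{conv}\{0,y^0,\dots,y^R\},\qquad y^j=2^{-j}(1-t_j,\,-t_j).$$

We may take $U=2^{R+1}(2H+1)^R$. Since $m\le R+2$ and $f=m+1$, the algorithm solves at most $N$ LPs.

For $w=(t,1-t)$ we have $w^\top y^j=2^{-j}(t-t_j)$. Let $j\ge1$. If $t$ lies to the right of $J_{j-1}$, the origin is strictly better than $y^j$. If $t$ lies to its left, then $y^{j-1}$ is strictly better, because

$$w^\top(y^j-y^{j-1})=2^{-j}\big((t_{j-1}-t)-(t_j-t_{j-1})\big)>0.$$

As the intervals are nested, the answer for any $t\notin J_j$ depends only on $i_1,\dots,i_j$.

Fix the random choices of the algorithm. Let $G_j$ be the event that, for every $k\le j$, iteration $k$ uses no $t\in J_k$. By induction, $G_{j-1}$ is determined by $i_1,\dots,i_{j-1}$, and on this event so are the weights of iteration $j$. These weights meet at most $N$ of the $H$ candidates for $J_j$. Hence $\Pr(G_R)\ge1-RN/H=1/2$.

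The weight $(t_R,1-t_R)$ is the normal of the facet joining $0$ and $y^R$. On $G_R$ it is not used in the first $R$ iterations. Averaging over the family and the random choices of the algorithm proves the claim. ∎

## 6 Discussion

For rational MOLPs, finite termination of the WSS sandwich method can be strengthened to an expected polynomial number of parallel iterations. The price is an arbitrarily small constant fraction of extra LPs over the sequential bound $m+f$. The proof uses only the polyhedron $\mathcal P$ and the bound $U$. It therefore also applies to the nondominated extreme points of integer and mixed-integer problems, with $\mathcal P=\operatorname{conv}\mathcal Y+\mathbb R^p_+$, provided that their weighted sums are solved exactly.

Theorem 4.1 counts LPs and iterations. A single iteration may contain many LPs, and we claim no polynomial bound on the work of selecting weights when $p$ is part of the input. The constants were chosen to keep the proofs short, and the algorithm has not been tested numerically.

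We do not know whether randomization is necessary, or whether $\delta=0$ is compatible with polynomially many iterations for $p\ge3$. The gap between the dependence on $L$ in Theorem 4.1 and in Proposition 5.1 also remains open.
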